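# Connectedness and Homotopy Type of the Complement of the Range of a Subdifferential

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $g$ be a proper weakly lower semicontinuous function on a real Banach space $X$, and let $U$ be a nonempty convex Mackey open subset of $\operatorname{dom} g^*$. We show that the set of those $u\in U$ for which $g-u$ has no minimizer has at most two path components in the norm topology, each Mackey dense in $U$. If $X$ is a dual space and $g$ is weak\* lower semicontinuous, this set is empty, weakly contractible, or weakly homotopy equivalent to a finite dimensional sphere. In particular, the functionals that do not attain their norm on a dual space $X$ form a set with the weak homotopy type of the unit sphere of $X^{**}/X$. A real Banach space has an equivalent norm for which these functionals form a disconnected set exactly when it has codimension one in its bidual.

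*Keywords:* Subdifferential, weak compactness, sublevel, James' theorem, Mackey topology, quasi-reflexive space, homotopy type.

*2020 Mathematics Subject Classification:* 46B10, 46A50, 49J52, 55P15.

## 1. Introduction

Let $X$ be a real Banach space and $g:X\to\mathbb R\cup\{+\infty\}$ a proper function. A functional $u\in X^*$ lies in the range $\partial g(X)$ of the Moreau–Rockafellar subdifferential exactly when $g-u$ attains its minimum. For $U\subset X^*$ put
$$N(g,U):=U\setminus\partial g(X).$$
When $g$ is the indicator function $\delta_{B_X}$ of the unit ball and $U=X^*$, this is the set $X^*\setminus\operatorname{NA}(X)$ of functionals that do not attain their norm. By James' theorem [7] it is empty only if $X$ is reflexive. After the versions for functions in [15, 9], Pérez-Aros and Thibault obtained the following local form, valid even in complete locally convex spaces.

**Theorem 1.1.** ([12, Theorem 3.9], [13, Theorem 1.2]) *If $U\neq\emptyset$ is open for the Mackey topology $\tau(X^*,X)$ and $N(g,U)=\emptyset$, then the sublevel sets of $g-u$ are relatively weakly compact for each $u\in U$.*

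In [13] they deduce from this theorem and a companion result several of the compactness criteria of [4, 6]. These results turn a failure of weak compactness into the existence of points of $N(g,U)$. We ask how these points are connected to one another, and whether the topology of $N(g,U)$ records *by how much* weak compactness fails.

To measure the failure, regard $X$ as a subspace of $X^{**}$ and let $q:X^{**}\to X^{**}/X$ be the quotient map. Denote by $\Delta\subset X^{**}\times\mathbb R$ the set of weak\* cluster points of bounded sequences in the epigraph $\operatorname{Epi}g$, and by $Z$ its projection on $X^{**}$. Define
$$\Lambda(g):=\text{the convex cone generated by } q(Z).$$
By the Eberlein–Šmulian theorem, $\Lambda(g)=\{0\}$ exactly when all bounded subsets of sublevel sets of $g$ are relatively weakly compact.

Topological terms refer to the norm unless another topology is named. We write $D^k$ for the closed unit ball of $\mathbb R^k$ and $S^{k-1}$ for its boundary, so $S^{-1}=\emptyset$. A space is *weakly contractible* if, for every $k\ge0$, each continuous map from $S^{k-1}$ into it extends continuously to $D^k$.

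Let $g$ be weakly lower semicontinuous and let $U\subset\operatorname{dom}g^*$ be nonempty, convex and Mackey open. Our aim is to prove the following.

* The set $N(g,U)$ has at most two path components, and at most one unless $\Lambda(g)$ is a line. Each of them is Mackey dense in $U$ (Theorem 4.2).
* Suppose that $X$ is a dual space and $g$ is weak\* lower semicontinuous. Then $N(g,U)$ has the weak homotopy type of $S^{n-1}$ if $\Lambda(g)$ is a vector space of finite dimension $n$, and is weakly contractible otherwise (Theorem 4.4).

For such $g$ and $U$, Theorem 1.1 is the case of the empty sphere. As an illustration, give James' space $J$ a dual norm. The functionals that do not attain their norm on $J$ form two contractible components, and those on $J\oplus_2J$ form a set homotopy equivalent to a circle.

Connectedness has been studied on the attaining side, that is, for support points, support functionals, and the domain and range of the subdifferential [8, 2, 17]. For the non-attaining side, earlier work concerns density [4, 12], descriptive complexity [3], linear structure [1], and common non-attaining functionals for finitely many sets [5]. We know of no earlier result on its connectedness or homotopy type. Our main tool is a version of the construction of James [7], Pryce [14] and Simons [16] that depends continuously on a parameter.

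## 2. Preliminaries

In this section and the next, $g$ is any proper function and $U$ is a nonempty Mackey open subset of $\operatorname{dom}g^*$. Then $U$ is norm open, and $g^*$ is norm continuous on $U$. The definition of $\Delta$ gives
$$\langle z,u\rangle-t\le g^*(u)\qquad\text{for all }(z,t)\in\Delta,\ u\in X^*. \tag{1}$$
We write $X^\perp=(X^{**}/X)^*$ for the annihilator of $X$ in $X^{***}$. We denote by $X_c^{**}$ the vector space of weak\* cluster points of bounded sequences of $X$. It is the union of the spaces $X_0^{\perp\perp}$, where $X_0$ runs over the separable closed subspaces of $X$.

The first lemma replaces $g$ by a family of bounded sets. It is a variant of the projective change of variables used in [9, 12]. For $u\in U$, $\delta>0$ and $x\in\operatorname{dom}g$, put
$$d_{u,\delta}(x):=\delta+g(x)+g^*(u)-\langle u,x\rangle\ge\delta,\qquad A(u,\delta):=\{0\}\cup\{x/d_{u,\delta}(x):x\in\operatorname{dom}g\},$$
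and let $\sigma_{u,\delta}$ be the support function of $A(u,\delta)$. Directly from the definitions,
$$\sigma_{u,\delta}(v)\le1\iff g^*(u+v)\le g^*(u)+\delta. \tag{2}$$

**Lemma 2.1.** *Let $u\in U$ and $\delta>0$.*

(a) *The set $A(u,\delta)$ is bounded and depends continuously on $(u,\delta)$ for the Hausdorff distance.*

(b) *If $\sigma_{u,\delta}(v)=1$ and $u+v\in U\cap\partial g(X)$, then $v$ attains its supremum on $A(u,\delta)$.*

(c) *The sublevel sets of $g-u$ are bounded, and some $(z,t)\in\Delta$ satisfies $\langle z,u\rangle-t=g^*(u)$.*

**Proof.** (a) By (2) and the continuity of $g^*$, we have $\sigma_{u,\delta}\le1$ near $0$. So $A(u,\delta)\subset MB_X$ for some $M$. It follows that $|d_{u',\delta'}-d_{u,\delta}|\le\theta\, d_{u,\delta}$, where
$$\theta:=\delta^{-1}\big(|\delta'-\delta|+|g^*(u')-g^*(u)|\big)+M\|u'-u\|.$$
For $\theta<1$, the Hausdorff distance between $A(u,\delta)$ and $A(u',\delta')$ is therefore at most $M\theta/(1-\theta)$.

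(b) By (2), $g^*(u+sv)\le g^*(u)+\delta$ holds for $s=1$ and fails for $s>1$. Continuity gives $g^*(u+v)=g^*(u)+\delta$. If $u+v\in\partial g(x)$, this equality reads $\langle v,x\rangle=d_{u,\delta}(x)$.

(c) The first assertion follows from $\|x\|\le M d_{u,\delta}(x)$. Hence, if $(x_n)$ is a minimizing sequence for $g-u$ in $\operatorname{dom}g$, the sequence $(x_n,g(x_n))$ is bounded. Any weak\* cluster point of it has the required property. $\square$

Given a sequence $(v_n)$ in a compact convex subset $\Pi$ of a Hausdorff locally convex space, put
$$C_n:=\operatorname{co}\{v_m:m\ge n\},\qquad W:=\bigcap_n\overline{C_n}.$$
We call $(v'_n)$ a *convex subsequence* if $v'_n\in C_n$ for all $n$. Passing to a convex subsequence can only shrink $C_n$ and $W$. Part (a) of the next lemma is a form of Pryce's subsequence argument [14].

**Lemma 2.2.** (a) *Given countably many bounded lower semicontinuous convex functions on $\Pi$, one can pass to a convex subsequence for which each of them is constant on $W$.*

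(b) *Given countably many bounded convex functions on $C_1$, one can pass to a convex subsequence for which the oscillation of each of them on $C_n$ tends to $0$.*

**Proof.** By diagonalization it suffices to treat one function $\psi$, and in (a) to make its oscillation on $W$ at most a given $\varepsilon>0$.

(a) Let $m:=\sup_W\psi$. Some continuous affine minorant $\ell$ of $\psi$ exceeds $m-\varepsilon$ at a point of $W$. Hence $\ell(v_n)>m-\varepsilon$ for infinitely many $n$. If we keep only these terms, then $m-\varepsilon\le\psi\le m$ on the new set $W$.

(b) The numbers $m_n:=\inf_{C_n}\psi$ increase to a finite limit $m$. Choose $v_n'\in C_n$ with $\psi(v_n')\le m+1/n$. Then $m_n\le\psi\le m+1/n$ on $\operatorname{co}\{v_i':i\ge n\}$. $\square$

We shall also need the topology of the open set
$$\Gamma:=\{G\in X^\perp:\langle G,z\rangle>0\text{ for some }z\in Z\}.$$

**Lemma 2.3.** *If $\Lambda(g)$ is a vector space of finite dimension $n$, then $\Gamma$ is homotopy equivalent to $S^{n-1}$. Otherwise $\Gamma$ is weakly contractible.*

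**Proof.** The set $L:=X^\perp\setminus\Gamma$ is the negative polar cone of $\Lambda(g)$. In the first case it is a closed subspace of codimension $n$, and the claim follows.

Consider the second case. If $L$ is not a subspace, choose $G_0\notin L$ with $-G_0\in L$. Then $\Gamma$ is star-shaped about $G_0$. If $L$ is a subspace, the bipolar theorem shows that the closure of $\Lambda(g)$ is a subspace with annihilator $L$. A dense convex subset of a finite dimensional space is the whole space, so $L$ has infinite codimension. Any map from a sphere into $\Gamma$ is homotopic in $\Gamma$ to one with values in a finite dimensional subspace $E$. The latter contracts along segments to any point outside $E+L$. $\square$

## 3. Continuous selections of non-attaining functionals

Call a space $P$ *admissible* if it is separable and metrizable and, in addition, either $P$ is $\sigma$-compact or $X$ is separable. The following lemma is the parametric form of James' construction. Its first step combines the Goldstine and Mackey–Arens theorems as in [10].

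**Lemma 3.1.** *Let $P$ be admissible. Let $(A_p)_{p\in P}$ be a Hausdorff continuous family of nonempty bounded subsets of $X$, with support functions $\sigma_p$. Let $(\phi_j)$ be a countable locally finite partition of unity on $P$, and let $G_j\in X^\perp$. Let $(z_k)$ be a sequence in $X_c^{**}$ and $(\rho_k)$ a sequence of Mackey continuous seminorms on $X^*$. Then there is a continuous map $R:P\times(0,1]\to X^*$ such that:*

(i) $\|R(p,\kappa)\|\le2\sum_j\phi_j(p)\|G_j\|$;

(ii) *for each $k$, as $\kappa\downarrow0$ and uniformly in $p$,*
$$\rho_k(R(p,\kappa))\to0\quad\text{and}\quad\langle z_k,R(p,\kappa)\rangle\to\sum_j\phi_j(p)\langle G_j,z_k\rangle;$$

(iii) *if $\sigma_p(R(p,\kappa))>\kappa$, then $R(p,\kappa)$ does not attain its supremum on $A_p$.*

**Proof.** *Step 1: approximation of the $G_j$.* Choose a separable closed subspace $X_0$ with $z_k\in X_0^{\perp\perp}$ for all $k$, taking $X_0=X$ if $X$ is separable. Add to the $\rho_k$ the seminorms $|\langle\cdot,x\rangle|$, for $x$ in a countable dense subset of $X_0$.

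For all $j,n$ there is $v_n(j)\in X^*$ with $\|v_n(j)\|\le\|G_j\|$ and
$$|\langle z_k,v_n(j)\rangle-\langle G_j,z_k\rangle|\le\tfrac1n,\qquad\rho_k(v_n(j))\le\tfrac1n\qquad(k\le n). \tag{3}$$
Indeed, the norm bound and the first group of inequalities define a convex set. By Goldstine's theorem its weak\* closure contains $G_j|_X=0$, and hence so does its Mackey closure.

We regard $v_n=(v_n(j))_j$ as a point of $\Pi:=\prod_j\|G_j\|B_{X^*}$, which is compact for the product of the weak\* topologies. We use the notation $C_n$, $W$ of Lemma 2.2. The inequalities (3) pass to convex subsequences. The $\rho_k$ are weak\* lower semicontinuous, so each $w\in W$ satisfies $\rho_k(w(j))=0$ for all $j,k$. In particular $w(j)\in X_0^\perp$. Thus
$$\rho_k(w(j))=0=\langle z_k,w(j)\rangle\qquad\text{for all }w\in W\text{ and all }j,k. \tag{4}$$

*Step 2: stabilization.* For $v,w\in\Pi$ put
$$v[p]:=\sum_j\phi_j(p)v(j),\qquad F(p,v,w):=\sigma_p(v[p]-w[p]).$$
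For each $p$, the function $F(p,\cdot,\cdot)$ is bounded, convex and lower semicontinuous. The functions $F(\cdot,v,w)$ are equicontinuous on $P$.

Fix a countable dense set $P_0\subset P$. Apply Lemma 2.2(a) to the functions $F(p,v,\cdot)$, where $p\in P_0$ and $v$ is a rational convex combination of the $v_n$. By continuity we may then assume that $F(p,v,\cdot)$ is constant on $W$ for all $p\in P$ and $v\in C_1$. Denote this constant by $F(p,v)$. It is convex in $v$, and later passages to convex subsequences do not change it.

Next apply Lemma 2.2(b) to the functions
$$v\mapsto F(p,(1-\mu)h+\mu v),$$
where $p\in P_0$, $\mu\in[0,1]$ is rational, and $h$ is a rational convex combination of the $v_n$. Their oscillations on the sets $C_n$ are equicontinuous in $(p,\mu,h)$ when $h$ ranges over the convex hull of finitely many terms. So these oscillations tend to $0$ for all such $(p,\mu,h)$, uniformly on compact sets.

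Let $P_1\subset P_2\subset\cdots$ be compact sets with dense union in $P$, and with union equal to $P$ if $P$ is $\sigma$-compact. Define
$$\omega_n(p):=\sup\big|F(p,(1-\mu)h+\mu v)-F(p,(1-\mu)h+\mu v')\big|,$$
the supremum being taken over $\mu\in[0,1]$, $h\in\operatorname{co}\{v_1,\dots,v_n\}$ and $v,v'\in C_{n+1}$. Choosing the terms of a subsequence one after another, we arrange that $\omega_n\le4^{-n}$ on $P_n$ for every $n$. The functions
$$\eta_n:=\max\Big\{4^{-n},\ \sup_{m\ge n}\omega_m\Big\}$$
are finite, equicontinuous and nonincreasing in $n$, and $\eta_n=4^{-n}$ on $P_n$. Hence $\eta_n(p)\to0$ for every $p\in P$.

The sequence $(v_n)$ is now fixed. Let $w\in W$ be one of its cluster points, and put $y_n(p):=v_n[p]-w[p]$. For each $p$, the origin is a weak\* cluster point of $(y_n(p))_n$. If $X$ is separable, then $y_n(p)\to0$ weak\*, by (3) and (4).

*Step 3: definition of $R$.* Put $\mu_1:=1$ and, for $n\ge1$,
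$$\mu_{n+1}:=\min\Big\{1,\sqrt{\eta_n(p)/\kappa}\Big\},\qquad\lambda_{n+1}:=\mu_n-\mu_{n+1}.$$
Define
$$R(p,\kappa):=\sum_{n\ge2}\lambda_n\,y_n(p).$$
The $\mu_n$ are positive continuous functions of $(p,\kappa)$ that decrease to $0$. So $\lambda_n\ge0$, $\sum_n\lambda_n=1$, the map $R$ is continuous, and (i) holds. Moreover,
$$\lambda_{n+1}>0\ \Longrightarrow\ 4^{-n}\le\eta_n(p)=\kappa\mu_{n+1}^2<\kappa. \tag{5}$$
Thus only terms of large index occur when $\kappa$ is small, and (ii) follows from (3) and (4).

*Step 4: proof of (iii).* Fix $(p,\kappa)$, omit it from the notation, and suppose $c:=\sigma(R)-\kappa>0$. Put
$$s_n:=\sum_{2\le i\le n}\lambda_iy_i,\qquad r_n:=\frac{R-s_n}{\mu_n},\qquad c_n:=\frac{\sigma(R)-\sigma(s_n)}{\mu_n}.$$
The point $r_n$ lies in the norm closed convex hull $Y_n$ of $\{y_i:i>n\}$. Also $s_n=(1-\mu_n)(h[p]-w[p])$ for some $h\in\operatorname{co}\{v_1,\dots,v_n\}$. The definition of $\eta_n$ therefore gives
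$$\sigma(s_n+\mu_ny)\le\sigma(R)+\eta_n\qquad\text{for all }y\in Y_n. \tag{6}$$
We have
$$s_{n+1}=\frac{\lambda_{n+1}}{\mu_n}(s_n+\mu_ny_{n+1})+\frac{\mu_{n+1}}{\mu_n}s_n.$$
Convexity of $\sigma$, together with (6) and (5), yields
$$c_{n+1}\ge c_n-\frac{\lambda_{n+1}\eta_n}{\mu_n\mu_{n+1}}\ge c_n-\kappa\lambda_{n+1}.$$
Since $c_1=\sigma(R)$, we get $c_n\ge c$ for all $n$.

Suppose that $R$ attains its supremum on $A_p$ at $x$. Then $\langle r_n,x\rangle\ge c_n\ge c$ for all $n$. If $X$ is separable this is impossible, because $r_n\to0$ weak\*.

If $P$ is $\sigma$-compact, then $\eta_n=4^{-n}$ and $\lambda_{n+1}=2^{-n}/\sqrt\kappa$ for large $n$. Since $s_n+\mu_nr_{n+1}=R+\lambda_{n+1}(r_{n+1}-y_{n+1})$, inequality (6) gives
$$\lambda_{n+1}\langle r_{n+1}-y_{n+1},x\rangle\le\eta_n.$$
Hence $\langle y_{n+1},x\rangle\ge c-2^{-n}\sqrt\kappa$ for large $n$. This contradicts the fact that $0$ is a weak\* cluster point of $(y_n)$. $\square$

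To transfer the lemma to $g$, consider the open set
$$\mathcal O:=\big\{(u,G)\in U\times X^\perp:\ \langle z,u\rangle+\langle G,z\rangle-t>g^*(u)\text{ for some }(z,t)\in\Delta\big\}.$$
By (1), the inequality in this definition forces $\langle G,z\rangle>0$. So if $(u,G)\in\mathcal O$, then $G\in\Gamma$ and $(u,TG)\in\mathcal O$ for all $T\ge1$. Conversely, if $u\in U$ and $G\in\Gamma$, then $(u,TG)\in\mathcal O$ for all large $T$.

The next theorem turns maps into $\mathcal O$ into maps into $N(g,U)$.

**Theorem 3.2.** *Let $P$ be admissible and let $(a,G):P\to\mathcal O$ be continuous. Let $\rho$ be a Mackey continuous seminorm on $X^*$, and let $\pi:X^{**}\to X$ be any map. Then there is a continuous map $b:P\to N(g,U)$ such that, for each $p\in P$:*

(a) $[a(p),b(p)]\subset U$, $\ \|b(p)-a(p)\|\le3\|G(p)\|$ *and* $\rho(b(p)-a(p))\le1$;

(b) *some $z\in Z$ satisfies both $\langle G(p),z\rangle>0$ and $\langle z-\pi z,\,b(p)-a(p)\rangle>0$.*

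**Proof.** The function
$$p\mapsto\sup_{(z,t)\in\Delta}\big(\langle z,a(p)\rangle+\langle G(p),z\rangle-t\big)-g^*(a(p))$$
is lower semicontinuous with values in $(0,+\infty]$. Choose a continuous function $\delta>0$ strictly below it. By continuity and the Lindelöf property, there are a countable open cover $(O_k)$ of $P$, points $(z_k,t_k)\in\Delta$, and Mackey continuous seminorms $\rho_k\ge\rho$ such that, for all $p,p'\in O_k$,
$$\langle z_k,a(p)\rangle+\langle G(p'),z_k\rangle-t_k>g^*(a(p))+\delta(p), \tag{7}$$
$$\|G(p')\|\le\tfrac32\|G(p)\|,\qquad a(p)+\{\rho_k\le1\}\subset U. \tag{8}$$
By (1) and (7), $\langle G(p'),z_k\rangle>0$ for $p'\in O_k$.

By paracompactness there is a countable locally finite partition of unity $(\phi_j)$ with the following property: for each $p$, the union of the sets $\{\phi_j>0\}$ that contain $p$ lies in a single $O_k$. Choose $p_j$ with $\phi_j(p_j)>0$. Apply Lemma 3.1 to the sets $A_p:=A(a(p),\delta(p))$, the functionals $G_j:=G(p_j)$, the seminorms $\rho_k$, and all the points $z_k$ and $z_k-\pi z_k$. By (i) and (8), $\|R(p,\kappa)\|\le3\|G(p)\|$.

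Fix $p_0\in P$, and choose $k$ such that $O_k$ contains $p_0$ and every $p_j$ with $\phi_j(p_0)>0$. Average (7) over these $p_j$, and recall that $G_j$ vanishes at $\pi z_k$. By (ii) and continuity, there are a neighbourhood $O'\subset O_k$ of $p_0$ and $\kappa_0\in(0,1]$ such that $r=R(p,\kappa)$ satisfies
$$\langle z_k,a(p)+r\rangle-t_k>g^*(a(p))+\delta(p),\qquad\langle z_k-\pi z_k,r\rangle>0,\qquad\rho_k(r)\le1 \tag{9}$$
whenever $p\in O'$ and $\kappa\le\kappa_0$. Glue the constants $\kappa_0$ by a partition of unity. This gives a continuous $\kappa:P\to(0,1]$ such that, for every $p$, the functional $r(p):=R(p,\kappa(p))$ satisfies (9) for some $k$ with $p\in O_k$.

By (9), (1) and (2), we have $\sigma_p(r(p))>1\ge\kappa(p)$. So $r(p)$ does not attain its supremum on $A_p$. Put
$$b(p):=a(p)+r(p)/\sigma_p(r(p)).$$
This map is continuous. Assertions (a) and (b) follow from (8), (9) and the bound on $\|R\|$, with $z=z_k$. Finally, $b(p)\notin\partial g(X)$ by Lemma 2.1(b). $\square$

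## 4. Complement of the range of the subdifferential

Unless otherwise stated, $g$ is now proper and weakly lower semicontinuous, $U\subset\operatorname{dom}g^*$ is nonempty, convex and Mackey open, and $N:=N(g,U)$. For $u\in U$ put
$$E(u):=\{G\in X^\perp:(u,\tau G)\in\mathcal O\text{ for all }\tau>0\}\subset\Gamma.$$
Let $u\in N$, and take $(z,t)$ as in Lemma 2.1(c). If $z$ were in $X$, weak closedness of $\operatorname{Epi}g$ would give $g(z)\le t$, and so $u\in\partial g(z)$. Consequently
$$z\in Z\setminus X\qquad\text{and}\qquad\emptyset\ne\{G\in X^\perp:\langle G,z\rangle>0\}\subset E(u). \tag{10}$$

The following lemma reduces extension problems in $N$ to extension problems in $\Gamma$.

**Lemma 4.1.** *Let $k\ge1$. Let $\alpha:S^{k-1}\to N$ and $G:D^k\to\Gamma$ be continuous, with $G(s)\in E(\alpha(s))$ for all $s\in S^{k-1}$. Then $\alpha$ extends to a continuous map $D^k\to N$.*

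**Proof.** Since $U$ is convex, $\alpha$ extends to a continuous map $a:D^k\to U$. By compactness there is $T>0$ with $(a(s),TG(s))\in\mathcal O$ for all $s\in D^k$. Then $(s,\tau)\mapsto(a(s),\tau TG(s))$ maps the $\sigma$-compact space
$$P:=(S^{k-1}\times(0,1])\cup(D^k\times\{1\})$$
into $\mathcal O$. Theorem 3.2 gives a continuous $b:P\to N$ with $\|b(s,\tau)-a(s)\|\le3\tau T\|G(s)\|$. So $b$ extends continuously to $S^{k-1}\times\{0\}$ by $b(s,0):=\alpha(s)$. The enlarged domain is a topological $k$-ball with boundary $S^{k-1}\times\{0\}$. $\square$

We can now prove the first main result, which holds in every real Banach space. Its assertion (a) is essentially Theorem 1.1.

**Theorem 4.2.** *Let $g$ be proper and weakly lower semicontinuous, and let $U\subset\operatorname{dom}g^*$ be nonempty, convex and Mackey open.*

(a) *$N(g,U)$ is empty if and only if $\Lambda(g)=\{0\}$.*

(b) *Every path component of $N(g,U)$ is Mackey dense in $U$.*

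(c) *If $\Lambda(g)$ is neither $\{0\}$ nor a line, then $N(g,U)$ is path connected.*

(d) *If $\Lambda(g)$ is a line, then $N(g,U)$ either is path connected or has exactly two path components, both weakly contractible.*

**Proof.** (a) If $N\ne\emptyset$, then $\Lambda(g)\neq\{0\}$ by (10). If $\Lambda(g)\ne\{0\}$, then $\Gamma$ and $\mathcal O$ are nonempty, and Theorem 3.2 applies with $P$ a point.

(b) Let $u\in N$ and $u'\in U$, and let $\rho$ be a Mackey continuous seminorm. Choose $G\in E(u)$, and then $T>0$ with $[u,u']\times\{TG\}\subset\mathcal O$. Map $P:=(0,2]$ into $\mathcal O$ by
$$\tau\mapsto(u,\tau TG)\quad(\tau\le1),\qquad\tau\mapsto\big(u+(\tau-1)(u'-u),\,TG\big)\quad(\tau\ge1).$$
The map $b$ of Theorem 3.2, completed by $b(0):=u$, is a path in $N$ with $\rho(b(2)-u')\le1$.

(c) By Lemma 2.3, $\Gamma$ is path connected. Given $u_0,u_1\in N$, join a point of $E(u_0)$ to a point of $E(u_1)$ in $\Gamma$, and apply Lemma 4.1 with $k=1$.

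(d) Choose $G\in X^\perp$ that does not vanish identically on the line $\Lambda(g)$, and put $N_\pm:=\{u\in N:\pm G\in E(u)\}$. By (10), $N=N_+\cup N_-$. Lemma 4.1, applied with the constant maps $\pm G$, shows that every map from a sphere into $N_+$, or into $N_-$, extends to a map from the ball into $N$. In particular, each of $N_+$ and $N_-$ lies in one path component. If $N$ is not path connected, these two sets are therefore its path components, and the extensions stay inside them. $\square$

Assertion (b) yields a compactness criterion in which the set of perturbations may have empty interior.

**Corollary 4.3.** *Let $g$ be any proper function, and let $U\subset\operatorname{dom}g^*$ be nonempty, convex and Mackey open. Suppose that $K\subset\partial g(X)$ and that no path component of $U\setminus K$ is Mackey dense in $U$. Then the sublevel sets of $g-u$ are relatively weakly compact for each $u\in U$.*

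**Proof.** The closed convex hull $\overline{\operatorname{co}}\,g$ is proper, lies below $g$ and has the same conjugate. The range of its subdifferential contains $K$. So we may assume that $g$ is convex and lower semicontinuous. Since $N\subset U\setminus K$, Theorem 4.2 gives $N=\emptyset$ and $\Lambda(g)=\{0\}$. By Lemma 2.1(c), each sublevel set of $g-u$ is a bounded subset of a sublevel set of $g$. It is therefore relatively weakly compact. $\square$

For instance, with $U=X^*$, it is enough that $g-u$ attain its minimum whenever $\|u\|$ is an integer.

The second main result determines the weak homotopy type of $N$ under the following hypothesis:

**(H)** *There is a bounded linear projection $\pi$ of $X^{**}$ onto $X$ such that $g(\pi z)\le t$ for all $(z,t)\in\Delta$.*

It holds if $X=Y^*$ and $g$ is weak\* lower semicontinuous, with $\pi z:=z|_Y$. It also holds for $g=\delta_{B_X}$ if $X$ is the range of a norm one projection on $X^{**}$. Under (H) we consider the closed convex cone
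$$V:=\{u\in X^*:\langle z-\pi z,u\rangle\le0\text{ for all }z\in Z\}.$$

**Theorem 4.4.** *Let $g$ and $U$ be as in Theorem 4.2, and assume* (H).

(a) *$N(g,U)\subset U\setminus V$, and this inclusion is a weak homotopy equivalence.*

(b) *If $\Lambda(g)$ is a vector space of finite dimension $n$, then $N(g,U)$ is weakly homotopy equivalent to $S^{n-1}$. Otherwise it is weakly contractible.*

*If $X^*$ is separable, the words "weak" and "weakly" can be omitted in* (a) *and* (b).

**Proof.** Define a bounded linear map $\Theta:X^*\to X^\perp$ by $\langle\Theta u,z\rangle:=\langle z-\pi z,u\rangle$. Then $u\notin V$ if and only if $\Theta u\in\Gamma$. For $u\in N$ and $(z,t)$ as in Lemma 2.1(c), hypothesis (H) gives
$$\langle u,\pi z\rangle-t\le\langle u,\pi z\rangle-g(\pi z)<g^*(u)=\langle z,u\rangle-t.$$
Thus $\langle\Theta u,z\rangle>0$, and by (10)
$$\Theta u\in E(u)\qquad\text{for all }u\in N. \tag{11}$$
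In particular $N\subset M:=U\setminus V$.

(a) Let $a:Q\to M$ be continuous, where either $Q=D^k$ with $k\ge0$, or $X^*$ is separable and $Q=M$. A partition of unity gives a continuous $T:Q\to(0,\infty)$ with $(a(s),T(s)\Theta a(s))\in\mathcal O$ for all $s$. The set
$$P:=\{(s,\tau)\in Q\times(0,1]:(a(s),\tau T(s)\Theta a(s))\in\mathcal O\}$$
is open in $Q\times(0,1]$, and hence admissible. It contains $Q\times\{1\}$ and, by (11), $a^{-1}(N)\times(0,1]$. Theorem 3.2 provides a continuous $b:P\to N$ with
$$\|b(s,\tau)-a(s)\|\le3\tau T(s)\|\Theta a(s)\|\qquad\text{and}\qquad[a(s),b(s,\tau)]\subset M. \tag{12}$$
To see the inclusion, take $z$ from Theorem 3.2(b). Then $z-\pi z$ is positive at both $a(s)$ and $b(s,\tau)-a(s)$, so the segment misses $V$.

Suppose first that $Q=D^k$ and $a(S^{k-1})\subset N$. Choose a continuous $\chi:D^k\times(0,1]\to[0,1]$ with support in $P$ and equal to $1$ on the closed subset $(S^{k-1}\times(0,1])\cup(D^k\times\{1\})$. Put
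$$H(s,\tau):=a(s)+\chi(s,\tau)\big(b(s,\tau)-a(s)\big)\quad\text{on }P,$$
and $H(s,\tau):=a(s)$ elsewhere in $D^k\times[0,1]$. By (12), $H$ is a homotopy of maps of pairs $(D^k,S^{k-1})\to(M,N)$, from $a$ to a map with values in $N$. As $k$ and $a$ are arbitrary, the inclusion is a weak homotopy equivalence.

Suppose now that $X^*$ is separable, and take for $a$ the identity of $M$. Then $b(\cdot,1):M\to N$ is a homotopy inverse of the inclusion. The homotopy in $M$ runs along the segments in (12). The homotopy in $N$ is $b$ itself, completed by $b(u,0):=u$.

(b) Let $\Lambda(g)$ be a vector space of finite dimension $n$. The operator $I-\pi$ induces an isomorphism of $X^{**}/X$ onto $\ker\pi$. So $V$ is the annihilator in $X^*$ of an $n$-dimensional subspace of $\ker\pi$. That subspace meets $X$ only at $0$, so $V$ is weak\* dense, and hence Mackey dense.

Choose a closed ball $B\subset U$ of positive radius centred at a point of $V$. Both $M$ and $X^*\setminus V$ deformation retract radially onto $B\setminus V$. Since $V$ is a closed subspace of codimension $n$, the set $M$ is homotopy equivalent to $S^{n-1}$. Now apply (a).

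In the remaining case $N\ne\emptyset$, and $\Gamma$ is weakly contractible by Lemma 2.3. For any continuous $\alpha:S^{k-1}\to N$, the map $\Theta\alpha$ extends to a map $D^k\to\Gamma$. By (11) and Lemma 4.1, $\alpha$ extends to a map $D^k\to N$. Thus $N$ is weakly contractible. If $X^*$ is separable, then $N$ is homotopy equivalent to $M$, and a weakly contractible open subset of a Banach space is contractible [11]. $\square$

For the unit ball we obtain the following extension of James' theorem.

**Corollary 4.5.** *Let $X$ be a real Banach space.*

(a) *If $\dim X^{**}/X\ge2$, then $X^*\setminus\operatorname{NA}(X)$ is path connected.*

(b) *If $X$ is the range of a norm one projection on $X^{**}$, in particular if $X$ is a dual space, then $X^*\setminus\operatorname{NA}(X)$ has the weak homotopy type of the unit sphere of $X^{**}/X$. If moreover $X^*$ is separable, it has the homotopy type of that sphere.*

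(c) *$X$ has an equivalent norm for which $X^*\setminus\operatorname{NA}(X)$ is nonempty and disconnected if and only if $\dim X^{**}/X=1$.*

**Proof.** For $g=\delta_{B_X}$, the cone $\Lambda(g)$ is the vector space $q(X_c^{**})$. We claim that it equals $X^{**}/X$ whenever it has finite dimension. In that case $X_c^{**}\subset X+X_0^{\perp\perp}$ for some separable closed subspace $X_0$. Every bounded sequence in $X/X_0$ lifts to a bounded sequence in $X$, and so has a weak cluster point. Hence $X/X_0$ is reflexive, and $X^{**}=X+X_0^{\perp\perp}\subset X_c^{**}$. This proves the claim.

Assertions (a) and (b) now follow from Theorems 4.2 and 4.4, since the unit sphere of an infinite dimensional Banach space is contractible.

In (c), the necessity follows from (a), because every functional on a reflexive space attains its norm. Conversely, let $X^{**}=X\oplus\mathbb Rz$ with $z\ne0$. Then $X$ is isomorphic to $X^{**}/\mathbb Rz=(\ker z)^*$. For the resulting dual norm, $V$ is a closed hyperplane. By Theorem 4.4(a), the set $X^*\setminus\operatorname{NA}(X)$ misses $V$ and meets both of its sides. $\square$

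**Remark 4.6.** (Necessity of the projection in Corollary 4.5(b)) If $\dim X^{**}/X=1$, then $X$ also has an equivalent norm for which $X^*\setminus\operatorname{NA}(X)$ is path connected.

Choose $u\in X^*$ and $x_0\in X$ with $\langle u,x_0\rangle=1$. The space $\ker u$ is not reflexive and contains no copy of $\ell_1$. By Rosenthal's theorem it contains a sequence $(h_n)$ converging weak\* to some $z\in X^{**}\setminus X$. Take $G\in X^\perp$ with $\langle G,z\rangle=1$, and fix $0<\varepsilon<1/\|G\|$. Let $A^\pm$ be the absolutely convex hull of the points $x_n^\pm:=(1-1/n)x_0\pm h_n$. The closure $B$ of $A^++2A^-+\varepsilon B_X$ is the unit ball of an equivalent norm, and we take $g=\delta_B$.

On the weak\* closure of $A^\pm$, the functional $u$ attains its maximum only at $x_0\pm z$. So every maximizer of $u$ on the weak\* closure of $B$ has the form $3x_0-z+\varepsilon y$ with $\|y\|\le1$, and $G$ is negative there. Hence $u\in N$, and $-G\in E(u)$ by (10).

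On the other hand, take $y_n\in B_X$ with $\langle u,y_n\rangle\to\|u\|$. The points $z_n:=x_0+z+2x_n^-+\varepsilon y_n$ satisfy $(z_n,0)\in\Delta$, $\langle G,z_n\rangle=1$ and $\langle z_n,u\rangle\to g^*(u)$. So $G\in E(u)$ as well. The sets $N_+$ and $N_-$ in the proof of Theorem 4.2(d) therefore meet, and $N$ is path connected.

**Remark 4.7.** (Other homotopy types without (H)) For every nonempty compact polyhedron $K$ there is a bounded closed convex set $C\subset c_0$ whose non-attaining functionals form a set with a retract homotopy equivalent to the suspension of $K$.

Place $K$ in an affine hyperplane of some $\mathbb R^d$ that misses the origin. The cone over a small open polyhedral neighbourhood of $K$ in that hyperplane, with the vertex removed, is homotopy equivalent to $K$. It has the form $\{\psi>0\}$, where
$$\psi(\xi):=\max_{1\le i\le m}\ \min_{\ell\in L_i}\langle\xi,\ell\rangle$$
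for some nonempty finite sets $L_i\subset\mathbb R^d$. The set
$$\Omega:=\{(\tau,\xi)\in\mathbb R\times\mathbb R^d:\tau>0\text{ or }\tau<\psi(\xi)\}$$
is the union of two contractible open sets whose intersection is homotopy equivalent to $K$. So $\Omega$ is homotopy equivalent to the suspension of $K$.

We work in $X:=c_0\times\mathbb R^d$, which is isomorphic to $c_0$. Let $s_n$ be the sum of the first $n$ unit vectors of $c_0$, with $s_0=0$, and let $e:=(1,1,\dots)$. For $u\in\ell_1$ put $t_n(u):=\langle e-s_n,u\rangle$. Define
$$A_0:=\{(s_{2n},0):n\ge0\},\qquad A_i:=\{(-s_{2n+1},0):n\ge0\}\cup\{(0,-\ell):\ell\in L_i\}\quad(1\le i\le m).$$
Put $C:=\overline{\operatorname{co}}\,(\tfrac12A_0+A_1+\dots+A_m)$ and $N:=N(\delta_C,X^*)$.

A functional $(u,\xi)$ fails to attain its supremum on $A_0$ exactly when $t_{2n}(u)>0$ for all $n\ge0$. It fails to do so on $A_i$, $i\ge1$, exactly when $t_{2n+1}(u)<0$ for all $n\ge0$ and $t_0(u)<\min_{\ell\in L_i}\langle\xi,\ell\rangle$. Each point of $N$ fails on at least one of these sets. So $(u,\xi)\mapsto(t_0(u),\xi)$ maps $N$ into $\Omega$.

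It remains to give a continuous right inverse. Define $u_\tau\in\ell_1$, continuously in $\tau$, by
$$t_0(u_\tau)=\tau,\qquad t_{2n}(u_\tau)=2^{-n}\ \ (n\ge1),\qquad t_{2n+1}(u_\tau)=2^{-n}\max\{\tau,0\}-4^{-n}\ \ (n\ge0).$$
We check that $(u_\tau,\xi)\in N$ for $(\tau,\xi)\in\Omega$. A maximizer of this functional on the weak\* closure of $C$ has the form $\frac12a_0+a_1+\dots+a_m$. Here each $a_i$ is a countable convex combination of maximizers on the weak\* closure of $A_i$. That closure consists of $A_i$ and the point $(e,0)$ if $i=0$, or $(-e,0)$ if $i\ge1$. Let $\theta_i$ be the weight of this extra point. The first component of the maximizer is then a sequence with limit $\frac12\theta_0-\sum_{i\ge1}\theta_i$.

If $\tau\le0$, then $\tau<\psi(\xi)$, so $\theta_i=1$ for some $i\ge1$, and the limit is at most $-\frac12$. If $\tau>0$, then $\theta_0=1$. Moreover $t_{2n+1}(u_\tau)>0$ for large $n$, so $\theta_i=0$ for all $i\ge1$, and the limit is $\frac12$. In neither case is the maximizer in $X$, as required.

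When $K$ consists of three points, $N$ has a non-abelian fundamental group. Thus Theorem 4.4(b) fails without (H), even for indicator functions of bounded closed convex sets.
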